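# Distributionally Robust Federated Learning with Pooled Radii and Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, You, and Cherukuri train a federated model against all mixtures of client-wise Wasserstein balls. Their out-of-sample guarantee needs radii set by the local sample sizes, and their algorithm solves a penalized surrogate with error $O(nT^{-1/2}+n\epsilon)$ for $n$ clients, $T$ rounds, and inner accuracy $\epsilon$. We improve both results. With $\tau$ local steps per round, we obtain error $O(H/T+\sqrt{\ln n/(T\tau)}+\epsilon)$, where $H$ measures client dissimilarity. The bound requires no smoothness, also covers the original constrained problem, and is minimax optimal in the underlying oracle model. We further show that, for $p$-Wasserstein balls in dimension $m>2p$, radii of order $N_\star^{-1/(m+p)}$ cover the true mixture, where $N_\star$ is an effective pooled sample size. This exponent cannot be improved.

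## I. Introduction

A federated learner usually knows neither the clients' distributions nor their proportions at deployment. Liu et al. [1] handle both difficulties by optimizing against the convex hull of local Wasserstein balls. The usefulness of this model depends on how small the balls can be and how much communication its solution requires.

On the statistical side, the coverage results in [1]–[3] require at least one ball to contain its own client's distribution. The radii therefore scale as $N_i^{-1/m}$ in the local sample sizes $N_i$, however many clients take part. Smaller radii can certify a given loss class under complexity conditions [4], but such results do not give coverage, which certifies all losses at once.

On the computational side, the objective is a maximum of client losses, as in agnostic federated learning [5]. Stochastic mirror descent reaches accuracy $\nu$ in $O(\nu^{-2}\ln n)$ rounds [6], [7]. The local-update method of [8] has error $O(S^{-3/8})$ after $S$ steps and $O(S^{3/4})$ rounds, so it also uses order $\nu^{-2}$ rounds. The follow-up [2] to [1] obtains the rate $S^{-3/8}$ for the penalized Wasserstein model, assuming smoothness and allowing partial participation. Other recent methods target nonconvex stationarity [9], [10].

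Two lines of work come closest to ours. Lan and Zhang [11] need only $O(1/\nu)$ rounds for worst-case mixtures. However, they assume exact local proximal maps, and their bound scales with the Lipschitz constant even when all clients agree. For sums with *fixed* weights, communication sliding [12] attains $O(1/\nu)$ rounds with stochastic subgradients. In that setting, Zhang and Jaillet [13] make the round count proportional to dissimilarity, answering a question of Arjevani and Shamir [14]. Neither line covers weights that must be learned from noisy losses.

This paper makes three contributions:

1. We prove coverage at radius $O(N_\star^{-1/(m+p)})$, show that the exponent is sharp, and derive a tighter out-of-sample bound.
2. We give an algorithm that needs $O(1+H/\nu)$ rounds, independently of $n$, and $O(\nu^{-2}\ln n)$ oracle calls per client.
3. We prove a matching lower bound for all randomized oracle algorithms, including the factor $\ln n$.

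## II. Problem Statement

Let $\Xi\subset\mathbb R^m$ and $\mathcal X\subset\mathbb R^d$ be convex and compact. Write $D_x$ for the Euclidean diameter of $\mathcal X$, and set $D_\xi:=\sqrt m\operatorname{diam}_\infty(\Xi)$. Both are assumed positive. The loss $\ell$ is continuous on $\mathcal X\times\Xi$.

There are $n\ge2$ clients. Client $i$ holds $N_i$ samples from $\mathbb P_i$, with empirical distribution $\widehat{\mathbb P}_i$, and all samples are independent. The target is $\mathbb P=\sum_i\alpha_i^\star\mathbb P_i$ for an unknown $\alpha^\star$ in the simplex $\Delta_{n-1}$.

### A. Ambiguity sets

Fix $p\ge1$ and the cost $c(\zeta,\xi)=\|\zeta-\xi\|^p$. Let $\mathcal W_i$ be the set of distributions on $\Xi$ within $p$-Wasserstein distance $\varepsilon_i>0$ of $\widehat{\mathbb P}_i$. The global ambiguity set of [1] is
$$
\mathcal W_{\rm G}:=\Big\{\sum_i\alpha_i\mathbb Q_i:\ \alpha\in\Delta_{n-1},\ \mathbb Q_i\in\mathcal W_i\Big\}.
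$$
We write $\varepsilon:=\min_i\varepsilon_i$ and $r:=\max_i\varepsilon_i$.

### B. Problem formulation

Since expectation is linear in the distribution, minimizing the worst-case loss over $\mathcal W_{\rm G}$ amounts to computing
$$
\Phi^\star:=\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x):=\max_iF_i(x),
$$
with the *constrained* objectives
$$
F_i(x)=\max_{\mathbb Q\in\mathcal W_i}\mathbb E_{\mathbb Q}[\ell(x,\xi)].\tag{C}
$$
The algorithms in [1], [2] instead use the *penalized* objectives
$$
F_i(x)=\mathbb E_{\zeta\sim\widehat{\mathbb P}_i}[f_{\rho_i}(x,\zeta)],\qquad f_\lambda(x,\zeta):=\max_{\xi\in\Xi}\{\ell(x,\xi)-\lambda c(\zeta,\xi)\},\tag{P}
$$
where $\rho_i>0$. We address two questions:

1. **Radius:** How small can the radii be while $\mathcal W_{\rm G}$ still contains $\mathbb P$?
2. **Communication:** How many rounds and local steps are needed to solve (C) and (P)?

## III. Out-of-Sample Performance Guarantees

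In this section we assume $m>2p$. Let $N:=\sum_iN_i$ and $N_{\min}:=\min_iN_i$, and define
$$
N_\star:=\min_{i:\,\alpha_i^\star>0}N_i/\alpha_i^\star .
$$
Then $N_{\min}\le N_\star\le N$. If the true weights exceed the sample proportions by at most a factor $\chi$, then $N_\star\ge N/\chi$.

### A. Coverage of the ambiguity set

The idea is to transport the pooled measure $\widehat{\mathbb P}:=\sum_i\alpha_i^\star\widehat{\mathbb P}_i$ onto $\mathbb P$. Clients that exceed their transport budget are dropped, and the others supply the missing mass.

Enclose $\Xi$ in a cube of side $\operatorname{diam}_\infty(\Xi)$. Dyadic subdivision gives nested partitions $\mathcal A_l$ of $\Xi$, $l\ge0$, with at most $2^{ml}$ cells of diameter at most $2^{-l}D_\xi$. For a cell $A$, put
$$
e(A):=\frac{|\widehat{\mathbb P}(A)-\mathbb P(A)|}{\max\{\widehat{\mathbb P}(A),\mathbb P(A)\}},\qquad
Y_A:=\frac{(\widehat{\mathbb P}(A)-\mathbb P(A))^2}{\max\{\widehat{\mathbb P}(A),\mathbb P(A)\}},
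$$
with $0/0=0$. Let $e_l(\zeta):=e(A)$ for the cell $A\in\mathcal A_l$ containing $\zeta$.

**Lemma 1 (Cell Concentration).** Every cell satisfies $\mathbb E\exp(N_\star Y_A/4)\le3$.

*Proof.* The variable $Z=N_\star\widehat{\mathbb P}(A)$ is a sum of independent $[0,1]$-valued variables, with mean $\mu=N_\star\mathbb P(A)$. The Chernoff bounds [15, Theorem 2.3] imply
$$
\Pr\{Z\ge\mu+t\}\le \exp\Big(\frac{-t^2}{2(\mu+t)}\Big),\qquad \Pr\{Z\le\mu-t\}\le \exp\Big(\frac{-t^2}{2\mu}\Big).
$$
Hence $\Pr\{N_\star Y_A\ge y\}\le2\exp(-y/2)$. Integrating this tail gives the claim. ∎

The next lemma uses the dyadic coupling of [16], [17]. We need its cost at each source point, since every client has its own budget.

**Lemma 2 (Pointwise Transport Cost).** Let $K\ge1$. Almost surely, there is a coupling $(\zeta,\xi)$ of $\widehat{\mathbb P}$ and $\mathbb P$ such that
$$
\mathbb E[c(\zeta,\xi)\mid\zeta]\le D_\xi^p\Big(2^{-Kp}+2^{p+1}\sum_{l=1}^K2^{-lp}e_l(\zeta)\Big).
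$$

*Proof.* Almost surely, every cell charged by $\widehat{\mathbb P}$ is charged by $\mathbb P$. Starting from $A_0=A_0'=\Xi$, choose children $A_l$ and $A_l'$ with laws $\widehat{\mathbb P}(\cdot\mid A_{l-1})$ and $\mathbb P(\cdot\mid A'_{l-1})$. Couple the choices maximally if $A_{l-1}=A'_{l-1}$, and independently otherwise. Finally, draw $\zeta\sim\widehat{\mathbb P}(\cdot\mid A_K)$ and $\xi\sim\mathbb P(\cdot\mid A'_K)$ independently. The marginals are as required.

Given all choices through level $l$, the law of $\zeta$ is $\widehat{\mathbb P}(\cdot\mid A_l)$. Thus, for events determined by those choices, conditioning on $\zeta$ is the same as conditioning on $A_l$.

Put $w_l=\mathbb P(A_l)/\widehat{\mathbb P}(A_l)$, so that $\min\{w_l,1/w_l\}=1-e_l$. Given $\zeta$, the probability of first disagreement at level $l$ is at most
$$
(1-w_l/w_{l-1})_+\le1-(1-e_l)(1-e_{l-1})\le e_l+e_{l-1}.
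$$
In that case the cost is at most $(2^{1-l}D_\xi)^p$. Without disagreement it is at most $(2^{-K}D_\xi)^p$. Sum over $l$, using $e_0=0$ and $2^p+1\le2^{p+1}$. ∎

**Theorem 3 (Pooled Coverage).** Let $\vartheta:=2^{p-m/2}<1$ and $C_0:=2\big(2+2^{p+2}/(1-\vartheta)\big)^{1/p}$. For arbitrary $\mathbb P_1,\dots,\mathbb P_n$,
$$
\Pr\{\mathbb P\notin\mathcal W_{\rm G}\}\le3\exp\Big[-\frac{N_\star}{4}\Big(\frac{\varepsilon}{C_0D_\xi}\Big)^{m+p}\Big].
$$
In particular, coverage holds with probability at least $1-\beta$ if
$$
\varepsilon\ge C_0D_\xi\big(4\ln(3/\beta)/N_\star\big)^{1/(m+p)}.\tag{1}
$$

*Proof.* Coverage is certain if $\varepsilon\ge D_\xi$. Otherwise, choose $K\ge1$ so that $s:=2^{-K}$ satisfies $\varepsilon<C_0D_\xi s\le2\varepsilon$. We ignore clients with $\alpha_i^\star=0$.

*Step 1: A single concentration event.* Define
$$
\overline Y:=(1-\vartheta)\sum_{l=1}^K\vartheta^{K-l}2^{-ml}\sum_{A\in\mathcal A_l}Y_A.
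$$
The coefficients of the $Y_A$ sum to at most one. Lemma 1 and Jensen's inequality therefore give $\mathbb E\exp(N_\star\overline Y/4)\le3$, so
$$
\Pr\{\overline Y>s^{m+p}\}\le3\exp(-N_\star s^{m+p}/4).
$$
It suffices to prove coverage when $\overline Y\le s^{m+p}$.

*Step 2: Expensive clients have little weight.* Put $U:=\sum_{l=1}^K2^{(K-l)p}e_l$. We use Cauchy–Schwarz, the identity $2^{2p}=\vartheta^22^m$, and the bound $\mathbb E_{\widehat{\mathbb P}}[e_l^2]\le\sum_{A\in\mathcal A_l}Y_A$ to obtain
$$
\mathbb E_{\widehat{\mathbb P}}[U^2]\le\frac1{1-\vartheta}\sum_{l=1}^K(\vartheta2^m)^{K-l}\,\mathbb E_{\widehat{\mathbb P}}[e_l^2]\le\frac{s^{-m}\overline Y}{(1-\vartheta)^2}\le\frac{s^p}{(1-\vartheta)^2}.
$$
Call client $i$ *expensive* if $\mathbb E_{\widehat{\mathbb P}_i}[U]>2/(1-\vartheta)$, and *cheap* otherwise. Since $\sum_i\alpha_i^\star(\mathbb E_{\widehat{\mathbb P}_i}[U])^2\le\mathbb E_{\widehat{\mathbb P}}[U^2]$, the expensive clients have total weight $\theta\le s^p/4$.

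*Step 3: Redistribution.* Let $\mathbb Q_i$ be the image of $\widehat{\mathbb P}_i$ under the transition kernel of the coupling in Lemma 2. Then $\sum_i\alpha_i^\star\mathbb Q_i=\mathbb P$.

Let $\mathbb Q_0$ be the normalized mixture of the expensive clients' $\mathbb Q_i$, chosen arbitrarily if $\theta=0$. For each cheap client, set
$$
\mathbb Q_i':=(1-\theta)\mathbb Q_i+\theta\mathbb Q_0,\qquad\alpha_i:=\alpha_i^\star/(1-\theta).
$$
These weights sum to one, and $\sum_{i\text{ cheap}}\alpha_i\mathbb Q_i'=\mathbb P$. By convexity of $W_p^p$ and Lemma 2,
$$
W_p^p(\mathbb Q_i',\widehat{\mathbb P}_i)\le D_\xi^ps^p\Big(1+\frac{2^{p+2}}{1-\vartheta}\Big)+\theta D_\xi^p\le(C_0D_\xi s/2)^p\le\varepsilon^p .
$$
Hence $\mathbb P\in\mathcal W_{\rm G}$. ∎

Using (1) requires only a lower bound on $N_\star$. If $m\le2p$, the same proof works with $m$ replaced by any real number larger than $2p$, keeping $D_\xi$ unchanged.

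One might expect pooling to give the usual exponent $1/m$. The next result rules this out.

**Proposition 4 (Necessary Radius).** Let $\Xi=[0,1]^m$, $N_i=N_0$, and $\alpha_i^\star=1/n$, so that $N_\star=N=nN_0$. There are local distributions for which, almost surely, $\mathbb P\in\mathcal W_{\rm G}$ implies
$$
r\ge\tfrac1{128}\min\{N_0^{-1/m},\,N^{-1/(m+p)}\}.\tag{2}
$$

*Proof.* We may assume $r\le1/4$. Put $k=\lceil nN^{-p/(m+p)}\rceil$ and $q=k/n$. Let $\mathbb P_i$ be uniform on $C=[1/2,1]^m$ for $i\le k$, and the point mass at $0$ for $i>k$.

Set $t=(2kN_0)^{-1/m}/4$, and let $A$ consist of the points of $C$ at distance greater than $t$ from all samples in $C$. Each such sample excludes at most a fraction $(4t)^m$ of $C$, so $\mathbb P(A)\ge q/2$.

Suppose $\mathbb P=\sum_i\alpha_i\mathbb Q_i$ with $\mathbb Q_i\in\mathcal W_i$. A set at distance at least $u$ from client $i$'s samples has $\mathbb Q_i$-mass at most $(r/u)^p$.

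If $i\le k$ and $\alpha_i>0$, then $\mathbb Q_i$ is supported on $C\cup\{0\}$, so $\mathbb Q_i(C)\ge1-(2r)^p\ge1/2$. This forces $\sum_{i\le k}\alpha_i\le2q$. Therefore
$$
q/2\le\mathbb P(A)\le2q(r/t)^p+(2r)^p,
$$
which gives $r\ge\min\{t,q^{1/p}\}/8$. Now (2) follows from $q^{1/p}\ge N^{-1/(m+p)}$ and $kN_0\le N^{m/(m+p)}+N_0$. ∎

The local radii of [1] attain the first term in (2) up to a logarithm, and Theorem 3 attains the second. Pooling improves the order as soon as $n\gg N_0^{p/m}$. It gives vanishing radii even with one sample per client.

### B. Performance under the true mixture

Let $\widehat x^\star$ and $\widehat J^\star$ be a minimizer and the optimal value for (C). Put $J:=\mathbb E_{\mathbb P}[\ell(\widehat x^\star,\xi)]$ and $J^\circ:=\min_{x\in\mathcal X}\mathbb E_{\mathbb P}[\ell(x,\xi)]$.

**Theorem 5 (Out-of-Sample Performance).** Suppose that each $\ell(x,\cdot)$ is $L_\xi$-Lipschitz, that $W_1(\mathbb P_i,\mathbb P_j)\le\delta$ for all $i,j$, and that (1) holds. With probability at least $1-2\beta$,
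$$
J^\circ\le J\le\widehat J^\star\le J^\circ+L_\xi\Big(r+\delta+D_\xi\sqrt{\frac{\ln(n/\beta)}{2N_{\min}}}\Big).
$$

*Proof.* The first inequality holds by definition. The second holds on the coverage event of Theorem 3.

For the third, fix a minimizer $x^\circ$ of the true risk and let $h=\ell(x^\circ,\cdot)$. For every $\mathbb Q\in\mathcal W_i$, the Lipschitz property gives
$$
\mathbb E_{\mathbb Q}[h]\le\mathbb E_{\widehat{\mathbb P}_i}[h]+L_\xi r,\qquad \mathbb E_{\mathbb P_i}[h]\le J^\circ+L_\xi\delta .
$$
The range of $h$ has length at most $L_\xi D_\xi$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, every $i$ satisfies
$$
\mathbb E_{\widehat{\mathbb P}_i}[h]-\mathbb E_{\mathbb P_i}[h]\le L_\xi D_\xi\sqrt{\ln(n/\beta)/(2N_{\min})}.
$$
Combine these bounds with $\widehat J^\star\le\Phi(x^\circ)$. ∎

In [1], the sampling part of the gap $\widehat J^\star-J$ has order $N_{\min}^{-1/m}$. With all radii equal to the right side of (1), it becomes $N_\star^{-1/(m+p)}+\sqrt{\ln n/N_{\min}}$.

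## IV. Oracle Reformulation and Algorithm

We treat (C) and (P) together through random affine lower models.

**Definition 1 (Minorant Oracle).** A *$(V,b)$-oracle* for $F_i$ takes $y\in\mathcal X$ and, using fresh randomness, returns an affine function $a$. This function satisfies $|a|\le V$ on $\mathcal X$, $\|\nabla a\|\le V/D_x$, and
$$
\mathbb E[a(x)]\le F_i(x)\quad\text{for all }x\in\mathcal X,\qquad\mathbb E[a(y)]\ge F_i(y)-b .
$$

An *$\epsilon$-solver* takes $(y,\zeta,\lambda)$ and returns $z\in\Xi$ with $\ell(y,z)-\lambda c(\zeta,z)\ge f_\lambda(y,\zeta)-\epsilon$. The solver in [1] is accurate in distance and has an $L_\xi^c$-Lipschitz objective, so it is an $L_\xi^c\epsilon$-solver at $\lambda=\rho_i$.

**Proposition 6 (Construction of the Oracles).** Suppose that $|\ell|\le B_1$ and that $\ell(\cdot,\xi)$ is convex, with a measurable subgradient selection $g(x,\xi)$ of norm at most $B_2$. Let $V:=B_1+B_2D_x$.

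1. For (P), one $\epsilon$-solver call yields a $(V,\epsilon)$-oracle.
2. For (C) and $0<\epsilon\le2B_1$, at most $N_i(2+\lceil\log_2(2B_1/\epsilon)\rceil)$ calls, with $\lambda\in[0,2B_1/\varepsilon_i^p]$, yield a $(V,2\epsilon)$-oracle.

*Proof.* Replace the solver's output $z$ by $\zeta$ whenever $\zeta$ has the larger objective value. Then
$$
\ell(y,\zeta)\le\ell(y,z)-\lambda c(\zeta,z)\le\ell(y,z).\tag{3}
$$

*Penalized objective.* Draw $\zeta\sim\widehat{\mathbb P}_i$, solve with $\lambda=\rho_i$, and return
$$
a(x)=\ell(y,z)-\rho_ic(\zeta,z)+\langle g(y,z),x-y\rangle .
$$
We have $a(x)\le f_{\rho_i}(x,\zeta)$ by convexity, $a(y)\ge f_{\rho_i}(y,\zeta)-\epsilon$ by accuracy, and $|a|\le V$ by (3).

*Constrained objective.* For a given $\lambda$, run the solver at all $N_i$ samples. Let $\mathbb Q_\lambda$ be the empirical distribution of the outputs and $c_\lambda$ their average transport cost. Integrating $\ell(y,\xi)\le f_\lambda(y,\zeta)+\lambda c(\zeta,\xi)$ over feasible couplings gives
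$$
F_i(y)\le\mathbb E_{\mathbb Q_\lambda}[\ell(y,\xi)]+\lambda(\varepsilon_i^p-c_\lambda)+\epsilon.\tag{4}
$$
If $c_0\le\varepsilon_i^p$, take $\mathbb Q=\mathbb Q_0$.

Otherwise, note that (3) gives $c_\lambda\le\varepsilon_i^p$ at $\lambda=2B_1/\varepsilon_i^p$. Within the stated budget, bisection finds $\lambda'<\lambda''$ with
$$
c_{\lambda'}>\varepsilon_i^p\ge c_{\lambda''},\qquad(\lambda''-\lambda')\varepsilon_i^p\le\epsilon .
$$
This does not require $c_\lambda$ to be monotone. Take $\mathbb Q=(1-\theta)\mathbb Q_{\lambda'}+\theta\mathbb Q_{\lambda''}$, where $(1-\theta)c_{\lambda'}+\theta c_{\lambda''}=\varepsilon_i^p$. Averaging (4) gives
$$
F_i(y)-\mathbb E_{\mathbb Q}[\ell(y,\xi)]\le\theta(\lambda''-\lambda')(\varepsilon_i^p-c_{\lambda''})+\epsilon\le2\epsilon .
$$
In both cases $\mathbb Q\in\mathcal W_i$, so $a(x)=\mathbb E_{\mathbb Q}[\ell(y,\xi)+\langle g(y,\xi),x-y\rangle]$ has the required properties. ∎

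We measure dissimilarity by a constant $H$ such that every $F_i-F_1$ is $H$-Lipschitz. Under Proposition 6, each $F_i$ is convex and $B_2$-Lipschitz, so $H=2B_2$ is always valid. Similar data give a smaller value.

**Proposition 7 (Dissimilarity).** Suppose in addition, as in [1], that $g(x,\cdot)$ is $L_{x\xi}$-Lipschitz. Put $r_i=\varepsilon_i$ for (C) and $r_i=(2B_1/\rho_i)^{1/p}$ for (P). Then one may take
$$
H=L_{x\xi}\max_i\{W_1(\widehat{\mathbb P}_i,\widehat{\mathbb P}_1)+r_i+r_1\}.
$$

*Proof.* Fix $x$. For (C), let $\mathbb Q_i$ be a worst-case distribution. For (P), let it be the empirical distribution of exact inner maximizers. In both cases $W_1(\mathbb Q_i,\widehat{\mathbb P}_i)\le r_i$, using (3) for (P).

The vector $g_i:=\mathbb E_{\mathbb Q_i}[g(x,\xi)]$ is a subgradient of $F_i$ at $x$, and $\|g_i-g_1\|\le L_{x\xi}W_1(\mathbb Q_i,\mathbb Q_1)\le H$. Along any segment with unit direction $u$, the Lipschitz function $F_i-F_1$ has derivative $\langle g_i-g_1,u\rangle$ almost everywhere. Integration proves the claim. ∎

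For (C), on the local coverage event of [1], this gives $H\le L_{x\xi}(\delta+4r)$.

We now state the algorithm, which we call AM-FL after its averaged minorants. Set $S:=T\tau$ and
$$
\gamma=\frac{D_x^2}{5V\sqrt S},\qquad\kappa=\frac{2H}{D_x},\qquad M=\frac1{\gamma\tau}+2\kappa,\qquad\eta=\frac1V\sqrt{\frac{2\tau\ln n}{T}} .
$$

**Algorithm 1 (AM-FL).** Initialize $x_0\in\mathcal X$, $\alpha_{i,0}=1/n$, and $\pi_{i,1}=0$. For $t=1,\dots,T$:

1. *Local steps.* Client $i$ sets $y_1=x_{t-1}$. For $s=1,\dots,\tau$, it obtains $a_s$ from its oracle at $y_s$ and computes
$$
y_{s+1}=\operatorname{Proj}_{\mathcal X}\Big(\frac{y_s-\gamma(\nabla a_s-\pi_{i,t})+\gamma\kappa x_{t-1}}{1+\gamma\kappa}\Big).\tag{5}
$$
It stores $\bar y_{i,t}=\frac1\tau\sum_{s=1}^\tau y_s$ and uploads the $d+1$ coefficients of $\bar a_{i,t}=\frac1\tau\sum_{s=1}^\tau a_s$.

2. *Server step.* With $\Psi_t(x):=\eta^{-1}\ln\sum_i\alpha_{i,t-1}\exp(\eta\bar a_{i,t}(x))$, the server computes
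$$
x_t=\arg\min_{x\in\mathcal X}\Big\{\Psi_t(x)+\frac M2\|x-x_{t-1}\|^2\Big\},\tag{6}
$$
$$
\alpha_{i,t}=\alpha_{i,t-1}\exp\big(\eta[\bar a_{i,t}(x_t)-\Psi_t(x_t)]\big),\tag{7}
$$
and broadcasts $x_t$.

3. *Correction.* Client $i$ obtains $\pi_{i,t+1}$ by projecting $\pi_{i,t}+\frac\kappa2(x_t-\bar y_{i,t})$ onto the ball $\{\|\pi\|\le2H\}$.

*Final step.* Let $\bar x=\frac1T\sum_{t=1}^Tx_t$. Client 1 takes $S$ projected stochastic subgradient steps of size $\gamma$ on
$$
\psi(x):=F_1(x)+H\|x-\bar x\|,
$$
starting from $\bar x$. It outputs the average $\widehat x$ of its $S$ query points.

The proximal and correction terms follow [18], [19]. The use of many local steps per proximal update follows [12], and minimizing over affine client models at the server follows [11]. The analysis rests on two further points. The entropic form of $\Psi_t$ keeps the server from overfitting one round's noise. The final step allows corrections of size $H$ instead of $B_2$. Problem (6) is smooth and strongly convex and uses no oracle calls; we assume it is solved exactly.

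## V. Convergence Analysis

**Assumption 1.** Each $F_i$ is convex and continuous on $\mathcal X$ and has a $(V,b)$-oracle. Each $F_i-F_1$ is $H$-Lipschitz, where $0<HD_x\le2V$.

By Proposition 6, the hypotheses of the convergence theorem in [1] imply Assumption 1 for (P).

**Theorem 8 (Convergence of AM-FL).** Under Assumption 1, for all $T,\tau\ge1$,
$$
\mathbb E[\Phi(\widehat x)]-\Phi^\star\le\frac{4HD_x}{T}+\frac{V(10+3\sqrt{\ln n})}{\sqrt{T\tau}}+2b .
$$

*Proof.* Condition on the datasets and fix a minimizer $x^\star$ of $\Phi$. Let $v_{i,t}$ be client $i$'s average of $a_s(y_s)$ in round $t$. Put $G:=5V/D_x$ and
$$
\bar v_i:=\frac1T\sum_tv_{i,t},\qquad\bar y_i:=\frac1T\sum_t\bar y_{i,t},
$$
$$
\Gamma_i:=\frac1T\sum_t\Big[\bar a_{i,t}(x_t)+\frac M2\|x_t-x_{t-1}\|^2\Big].
$$
We use four lemmas, proved in Appendix A. The first two hold for every realization and every $i$.

**Lemma 9 (Client Bound).**
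$$
\bar v_i+2H\|\bar x-\bar y_i\|\le\Gamma_i+\frac{\gamma G^2}2+\frac{4H^2}{\kappa T}.
$$

**Lemma 10 (Server Bound).**
$$
\Gamma_i\le\frac1T\sum_t\Psi_t(x^\star)+\frac{MD_x^2}{2T}+\frac{\ln n}{\eta T}.
$$

The third controls the noise.

**Lemma 11 (Estimation Errors).**
$$
\mathbb E[\Psi_t(x^\star)]\le\Phi^\star+\frac{\eta V^2}{2\tau},\qquad\mathbb E\max_i\{F_i(\bar y_i)-\bar v_i\}\le V\sqrt{\frac{2\ln n}S}+b .
$$

The fourth turns the $n$ local averages into one model.

**Lemma 12 (Recovery of a Shared Model).**
$$
\mathbb E[\Phi(\widehat x)]\le\mathbb E\max_i\{F_i(\bar y_i)+2H\|\bar x-\bar y_i\|\}+\frac{5V}{\sqrt S}+b .
$$

Chaining the four lemmas and expanding $M$ gives
$$
\begin{aligned}
\mathbb E[\Phi(\widehat x)]-\Phi^\star\le{}&\Big(\frac{\kappa D_x^2}T+\frac{4H^2}{\kappa T}\Big)+\Big(\frac{D_x^2}{2\gamma S}+\frac{\gamma G^2}2\Big)+\Big(\frac{\ln n}{\eta T}+\frac{\eta V^2}{2\tau}\Big)\\
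&+V\sqrt{\frac{2\ln n}S}+\frac{5V}{\sqrt S}+2b .
\end{aligned}
$$
The three brackets equal $4HD_x/T$, $5V/\sqrt S$, and $V\sqrt{2\ln n/S}$. Since $2\sqrt2\le3$, the theorem follows. ∎

Thus, for $\nu\le V$, error $\nu+2b$ requires $O(1+HD_x/\nu)$ rounds and $O(V^2\nu^{-2}\ln n)$ oracle calls per client. By comparison, the explicit bound in [1] has order $nT^{-1/2}+n\epsilon$ and grows with the penalties $\rho_i$.

We next show that Theorem 8 is optimal. A *$(T,\tau)$-scheme* has $T$ stages, in each of which every client makes $\tau$ sequential oracle calls. A query may depend on a shared random seed, on all clients' answers from earlier stages, and on the client's own answers in the current stage. The output lies in $\mathcal X$ and may depend on the seed and all answers. Message sizes and computation are unrestricted.

**Theorem 13 (Minimax Rate).** Fix $n\ge2$, $T,\tau\ge1$, and $0<HD_x\le2V$. Let $\mathcal X$ be a Euclidean ball of diameter $D_x$, with $d$ sufficiently large in terms of $n,T,\tau$. Over instances satisfying Assumption 1 with $b=0$, the minimax expected error of $(T,\tau)$-schemes equals, up to absolute constant factors,
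$$
\frac{HD_x}T+\frac V{\sqrt{T\tau}}+\min\Big\{HD_x,\ V\sqrt{\frac{\ln n}{T\tau}}\Big\}.\tag{8}
$$

The proof is in Appendix B. The lower bound concerns oracle access in high dimension. It does not restrict methods that exploit an explicit formula for $\ell$ or the finiteness of the datasets.

## VI. Conclusion

We determined the pooled coverage exponent for mixtures of Wasserstein balls when $m>2p$, and the minimax trade-off between rounds and local oracle calls for convex worst-client optimization. The algorithm handles both the penalized and the constrained model, although each constrained oracle call takes several passes over the local data and needs the inner solver over a range of penalties. The sharp coverage exponent for $m\le2p$ and the extension to partial participation remain open.

## Appendix A. Proofs of Lemmas 9–12

### A. Proof of Lemma 9

Drop the client index and fix a round $t$. Put $h_s=\nabla a_s-\pi_t$, so that $\|h_s\|\le V/D_x+2H\le G$. Let $q(y)=\frac\kappa2\|y-x_{t-1}\|^2$.

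Update (5) minimizes $\langle h_s,y\rangle+q(y)+\|y-y_s\|^2/(2\gamma)$ over $\mathcal X$. By strong convexity, for every $x\in\mathcal X$,
$$
\langle h_s,y_{s+1}-x\rangle+q(y_{s+1})-q(x)\le\frac{\|x-y_s\|^2-\|x-y_{s+1}\|^2-\|y_{s+1}-y_s\|^2}{2\gamma}.
$$
Add the inequality $\langle h_s,y_s-y_{s+1}\rangle\le\gamma G^2/2+\|y_{s+1}-y_s\|^2/(2\gamma)$ and average over $s$. Since $q(y_1)=0\le q(y_{\tau+1})$, convexity gives $\frac1\tau\sum_sq(y_{s+1})\ge q(\bar y_t)$. Hence
$$
v_t-\bar a_t(x)+\langle\pi_t,x-\bar y_t\rangle+q(\bar y_t)\le\Big(\frac1{2\gamma\tau}+\frac\kappa2\Big)\|x-x_{t-1}\|^2+\frac{\gamma G^2}2.\tag{9}
$$
This holds for all $x$ simultaneously, so we may take $x=x_t$.

Let $u_t=x_t-\bar y_t$. For $\|\pi\|\le2H$, the correction step satisfies $\|\pi_{t+1}-\pi\|\le\|\pi_t+\frac\kappa2u_t-\pi\|$. Squaring and summing gives
$$
\begin{aligned}
\sum_t\langle\pi-\pi_t,u_t\rangle&\le\frac{4H^2}\kappa+\frac\kappa4\sum_t\|u_t\|^2\\
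&\le\frac{4H^2}\kappa+\frac\kappa2\sum_t\big(\|x_t-x_{t-1}\|^2+\|\bar y_t-x_{t-1}\|^2\big).
\end{aligned}
$$
Add this to the sum of (9) over $t$. The terms $\|\bar y_t-x_{t-1}\|^2$ cancel, and the coefficient of $\|x_t-x_{t-1}\|^2$ becomes $M/2$. Divide by $T$ and maximize over $\pi$. ∎

### B. Proof of Lemma 10

Update (7) keeps $\alpha_t$ in the simplex. Therefore
$$
\sum_t[\bar a_{i,t}(x_t)-\Psi_t(x_t)]=\frac1\eta\ln\frac{\alpha_{i,T}}{\alpha_{i,0}}\le\frac{\ln n}\eta .
$$
Since $\Psi_t$ is convex, (6) implies
$$
\Psi_t(x_t)+\frac M2\|x_t-x_{t-1}\|^2\le\Psi_t(x^\star)+\frac M2\big(\|x^\star-x_{t-1}\|^2-\|x^\star-x_t\|^2\big).
$$
Sum over $t$, add the previous inequality, and divide by $T$. ∎

### C. Proof of Lemma 11

Given the past, each $a_s(x^\star)$ lies in $[-V,V]$ and has mean at most $\Phi^\star$. Let $\mathcal F_t$ be the history before round $t$. Applying Hoeffding's lemma successively to the $\tau$ calls gives
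$$
\mathbb E[\exp(\eta\bar a_{i,t}(x^\star))\mid\mathcal F_t]\le\exp\big(\eta\Phi^\star+\eta^2V^2/(2\tau)\big).
$$
The weights $\alpha_{t-1}$ are $\mathcal F_t$-measurable, so concavity of the logarithm proves the first bound.

For the second, let $Z_i$ be the average of $\mathbb E[a_s(y_s)\mid\text{past}]-a_s(y_s)$ over client $i$'s $S$ calls in the $T$ rounds. Convexity and Definition 1 give $F_i(\bar y_i)-\bar v_i\le Z_i+b$.

Hoeffding's lemma gives $\mathbb E\exp(\lambda Z_i)\le\exp(\lambda^2V^2/(2S))$ for $\lambda>0$. Hence
$$
\mathbb E\max_iZ_i\le\frac{\ln n}\lambda+\frac{\lambda V^2}{2S}.
$$
Minimizing over $\lambda$ finishes the proof. ∎

### D. Proof of Lemma 12

Since $F_i-F_1$ is $H$-Lipschitz,
$$
F_i(\widehat x)-\psi(\widehat x)\le(F_i-F_1)(\bar x)\le F_i(\bar y_i)+2H\|\bar y_i-\bar x\|-\psi(\bar y_i).
$$
It therefore suffices to show that $\mathbb E[\psi(\widehat x)-\min_{\mathcal X}\psi]\le5V/\sqrt S+b$.

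Condition on the $T$ rounds, and let $x'$ minimize $\psi$. At its query point $y_s$, the final step uses the direction $h_s=\nabla a_s+k_s$, where $k_s$ is a subgradient of $H\|\cdot-\bar x\|$. Thus $\|h_s\|\le G$. Definition 1 gives
$$
\mathbb E[\langle h_s,y_s-x'\rangle\mid\text{past}]\ge\psi(y_s)-\psi(x')-b .
$$
Telescoping squared distances gives
$$
\frac1S\sum_s\langle h_s,y_s-x'\rangle\le\frac{D_x^2}{2\gamma S}+\frac{\gamma G^2}2=\frac{5V}{\sqrt S}.
$$
Take expectations and use convexity of $\psi$. ∎

## Appendix B. Proof of Theorem 13

### A. Upper bound

We have $\Phi(x)-\Phi^\star\le F_1(x)-F_1(x^\star)+HD_x$. By the calculation in Lemma 12, client 1 alone therefore achieves error $HD_x+5V/\sqrt S$. This matches (8) if $T=1$ or $HD_x\le V\sqrt{\ln n/S}$.

Otherwise, run AM-FL with $\lfloor T/2\rfloor$ rounds, use the remaining stages for its final step, and apply Theorem 8.

### B. Lower bound

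It suffices to give, for each term of (8), a random instance on which every scheme has expected error of that order. The first two constructions adapt the chain functions and random rotations of [14], [20], [21].

Center $\mathcal X$ at the origin. For an integer $K$, put $q=D_x/(2\sqrt K)$ and $\omega=q/(4K+2)$. Let $u_1,\dots,u_K$ be a uniformly random orthonormal family, and write $z_j(x)=\langle u_j,x\rangle$.

If $y\in\mathcal X$ is a function of the seed and $u_1,\dots,u_k$, call the remaining vectors *hidden from $y$*. Conditionally on that information, each hidden vector is uniform on the unit sphere of a $(d-k)$-dimensional subspace. Chebyshev's inequality gives
$$
\Pr\{|z_j(y)|\ge\omega\}\le \frac{D_x^2}{4(d-K)\omega^2}\qquad(j>k).
$$
Consider any $nS+1$ such points. For large $d$, with probability at least $1/2$, all their hidden coordinates are smaller than $\omega$ in absolute value. Call this event $E$.

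*First term.* Take $K=T+1$, $z_0:=q$, and $h_j=(z_{j-1}-z_j-2\omega)_+$ for $1\le j\le K$. Define
$$
F_1=\frac H{2\sqrt K}\sum_{j\text{ odd}}h_j,\qquad F_i=\frac H{2\sqrt K}\sum_{j\text{ even}}h_j\quad(i\ge2).
$$
The terms within each sum involve disjoint vectors, so each $F_i$ is $H/2$-Lipschitz. All $F_i$ vanish at $q\sum_ju_j\in\mathcal X$, so $\Phi^\star=0$. The oracle returns the tangent formed from the strictly positive terms. This tangent is bounded by $HD_x/2\le V$, so Assumption 1 holds.

Consider a modified run in which the oracles omit all terms $j>t$ during stage $t$. In that stage:

- A client owning $h_t$ makes queries that depend only on the seed and $u_1,\dots,u_t$. Its omitted terms have $j\ge t+2$.
- Any other client makes queries that depend only on the seed and $u_1,\dots,u_{t-1}$. Its omitted terms have $j\ge t+1$.

Thus every omitted term involves only hidden vectors, and $u_K$ is hidden from the output. On the event $E$ for this run, omitted terms are inactive at every query. By induction, the true and modified runs then coincide, and
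$$
\Phi(\widehat x)\ge\frac H{4\sqrt K}\sum_jh_j(\widehat x)\ge\frac H{4\sqrt K}\big(q-(2K+1)\omega\big)=\frac{HD_x}{16K}.
$$
The expected error is at least $HD_x/(32(T+1))$.

*Second term.* Take $K=S+1$ and give every client the function
$$
F(x)=\frac V{2D_x}\max_{1\le j\le K}\{z_j(x)-2j\omega\}.
$$
The oracle returns the first maximizing affine piece, which satisfies Definition 1.

In a modified run, answer each client's $s$-th call using only the pieces $j\le s$. Then $u_s,\dots,u_K$ are hidden from that query, and $u_K$ is hidden from the output. On $E$, piece $s$ strictly exceeds all later pieces at the query, so the two runs again coincide.

On this event, the maximum at the output is at least $-(2K+1)\omega=-q/2$. At $-q\sum_ju_j$ it is at most $-q$. The expected error is therefore at least $V/(16\sqrt{S+1})$.

*Third term.* Fix signs $\sigma_i\in\{\pm1\}$, with each sign used at least $\lfloor n/2\rfloor\ge n/3$ times. Choose a sign uniformly, and then a client $I$ uniformly among those with that sign. Set
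$$
\theta=\min\Big\{1,\ \frac{HD_x}V,\ \sqrt{\frac{\ln n}{12S}}\Big\}.
$$
At every query, client $i$'s oracle returns $a(x)=\sigma_iHx^{(1)}/2+VZ/2$. Here $x^{(1)}$ is the first coordinate, and $Z$ is a fresh random sign with mean $\theta\mathbf 1\{i=I\}$. With $F_i=\mathbb E[a]$, Assumption 1 holds.

Writing $z=\sigma_IHx^{(1)}/2$, we have $\Phi=\max\{z+V\theta/2,-z\}$. Since $V\theta\le HD_x$, its minimum is $V\theta/4$. Any output with $z\ge0$ therefore has error at least $V\theta/4$.

Let $P_0$ be the law of $nS$ fair signs, and let $P_\pm$ be the law of the observed signs given $\sigma_I=\pm1$. Under $P_0$, the likelihood ratios for the different values of $I$ are independent, with mean one and second moment $(1+\theta^2)^S\le n^{1/12}$. Hence
$$
\chi^2(P_\pm\,\|\,P_0)\le\frac{n^{1/12}-1}{n/3}\le\frac14 .
$$
Each of $P_\pm$ is thus within total variation $1/4$ of $P_0$, so they are within $1/2$ of each other. Every scheme consequently outputs $z\ge0$ with probability at least $1/4$, and its expected error is at least $V\theta/16$. Since $V\ge HD_x/2$, this is at least an absolute constant times the third term of (8). ∎
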